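# Symmetry, Kernel Tails and the Necessity of the Bandwidth Conditions in Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $J_n(h)$ be the $L_1$-error of the Nadaraya–Watson estimator on $R^d$ with bandwidth $h$ and a bounded kernel $K\ge 0$ comparable to a nonincreasing radial function. Call the law of $(X,Y)$ nondegenerate if $Y$ is integrable and not a function of $X$, the density of $X$ is bounded, and the regression function is nonconstant on a ball where that density is bounded away from zero. For $d\ge2$ we prove that $h_n\to0$ and $nh_n^d\to\infty$ are necessary for consistency at each nondegenerate law if and only if $K$ is even and satisfies an explicit tail condition.

For such kernels, in every dimension, necessity has a quantitative form. If $EY^2<\infty$ and $K$ meets a weak continuity condition, then at each nondegenerate law, almost surely for large $n$,
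$$J_n(h)\ge c\min\{1,\ h^2+(nh^d)^{-1/2}\}\quad\text{for all }h>0.$$
So no choice of $h$ from the data beats $n^{-2/(d+4)}$. No smoothness of the law is assumed. In contrast, for $d\ge2$ each compactly supported kernel of our class that is not even attains $n^{-1/2}$, with a fixed bandwidth, at some nondegenerate law. For bounded $Y$, under further conditions on the kernel and the design, we also find the limit of $n^{2/(d+4)}\inf_hJ_n(h)$.

## § 1. Introduction and Results

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $R^d\times R$. Write $F$ for the law of $X$ and $m(x)=E(Y|X=x)$. The estimator of Nadaraya [2] and Watson [3], with $0/0=0$, and its error are
$$m_n(x)=\sum_{i=1}^nY_iK\Big(\frac{X_i-x}{h}\Big)\Big/\sum_{i=1}^nK\Big(\frac{X_i-x}{h}\Big),\tag{1.1}$$
$$J_n(h)=\int|m_n(x)-m(x)|\,dF(x).\tag{1.2}$$
Throughout, $K$ is a Borel probability density such that
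$$C_1H(\|u\|)\le K(u)\le C_2H(\|u\|/\beta),\qquad u\in R^d,\tag{1.3}$$
for a nonincreasing $H:[0,\infty)\to[0,\infty)$ and constants $C_1,C_2>0$, $\beta\ge1$. The norm is Euclidean. Conditions of this type appear in [4, 6]. They cover Gaussian and polynomial tails, and all bounded, compactly supported kernels that are bounded away from zero near the origin.

Consistency theorems for (1.1), such as those in [4–7], assume
$$h_n\to0,\tag{1.4}$$
$$nh_n^d\to\infty.\tag{1.5}$$
In density estimation, Devroye [8] showed that consistency at a single density forces both conditions, whatever the nonnegative kernel. Devroye and Penrod [9] added a quantitative converse: on the line, with a bounded, even, compactly supported kernel $K\ge0$, no density is estimated faster than $n^{-2/5}$.

For regression, the equivalence theorem of Devroye and Krzyżak [7] concerns consistency for all laws with bounded $Y$ at once. The question for a single law was raised by Sun [1], for kernels comparable to the indicator of a ball and $E|Y|\log^+|Y|<\infty$. His treatment of (1.5) presupposes (1.4). His treatment of (1.4) assumes that no fixed bandwidth makes the estimator unbiased. This leaves open whether a fixed bandwidth can really reproduce a nonconstant $m$.

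We show that the answer depends on the kernel, unlike in density estimation. Call the law of $(X,Y)$ **nondegenerate** if

* $E|Y|<\infty$ and $P(Y\ne m(X))>0$;
* $X$ has a bounded density $f$;
* on some ball $S$, $f$ is bounded away from zero and $m$ is not almost everywhere constant.

If $f$ is continuous and $\{f>0\}$ is connected, the last condition only says that $m(X)$ is not constant. We call $K$ **even** if $K(u)=K(-u)$ almost everywhere. The tail condition is that, for some $C_0,r_0>0$,
$$\int_r^\infty s^{d-1}H(s)\,ds\le C_0\,r^dH(r)\qquad\text{for all }r\ge r_0.\tag{1.6}$$
It holds for compactly supported and Gaussian kernels, and for $H(r)=(1+r)^{-p}$, $p>d$. It fails for $H(r)=(2+r)^{-d}\log^{-2}(2+r)$.

**Theorem 1.** *Let $d\ge2$ and let $K$ satisfy (1.3). The following are equivalent.*

(a) *For every nondegenerate law and every nonrandom sequence $h_n$, convergence of $J_n(h_n)$ to $0$ in probability implies (1.4) and (1.5).*

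(b) *$K$ is even and (1.6) holds.*

(c) *For every nondegenerate law with $EY^2<\infty$ there is $c>0$ such that, for every nonrandom sequence $h_n$, almost surely for all large $n$,*
$$J_n(h_n)\ge c\min\{1,\ h_n^2+(nh_n^d)^{-1/2}\}.$$

*For $d=1$, (b) still implies (a) and (c), and each of these implies (1.6).*

To treat bandwidths chosen from the data, we assume that for some $C,\alpha>0$,
$$\int|K(tu)-K(u)|\,du\le C(t-1)^\alpha,\qquad 1\le t\le2.\tag{1.7}$$
Every kernel that is nonincreasing along rays from the origin satisfies this, since the integral is then $1-t^{-d}$.

**Theorem 2.** *Let $d\ge1$, let $K$ be even and satisfy (1.3), (1.6) and (1.7), and let the law be nondegenerate. With probability one, every sequence $h_n$ for which $J_n(h_n)\to0$ satisfies (1.4) and (1.5).*

*If also $EY^2<\infty$, there is a constant $c>0$ such that, almost surely for all large $n$,*
$$J_n(h)\ge c\min\{1,\ h^2+(nh^d)^{-1/2}\}\ge c\,n^{-2/(d+4)}\qquad\text{for all }h>0.\tag{1.8}$$

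The bound (1.8) holds at each law separately, even if $h$ is chosen with knowledge of both the sample and $m$. It applies to merely measurable $f$ and $m$, for which no bias expansion is available. Upper bounds uniform in $h$ are studied in [10], and converse results in the white noise model in [11].

The next theorem shows what happens when either half of (b) fails. Put
$$v(u)=\sum_{j\ge1}j\{K(ju)-K(-ju)\}.$$

**Theorem 3.** *Let $K$ satisfy (1.3).*

(i) *Suppose $K(u)=O(\|u\|^{-p})$ at infinity for some $p>2$. Suppose either that $d\ge2$ and $K$ is not even, or that $d=1$ and $v$ takes each sign on a subset of $(0,\infty)$ of positive measure. Then there is a nondegenerate law, with $f$ positive and $C^\infty$, $m$ continuous and $Y\in\{0,1\}$, for which $J_n(1)\to0$ almost surely. If $p>3$, it can be chosen so that $EJ_n(1)=O(n^{-1/2})$.*

(ii) *If (1.6) fails, there are a nondegenerate law with $Y\in\{0,1\}$ and a sequence $h_n$ such that $nh_n^d\to0$ and $EJ_n(h_n)\to0$.*

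On the line, (i) applies to $K(u)\propto(2+\sin4\pi u)I_{(|u|\le1)}$, for example. We do not classify all non-even kernels when $d=1$.

The last theorem shows that the order in (1.8) is exact. For a class of designs, it identifies all bounded regression functions that attain it.

**Theorem 4.** *Let $K$ be radial and compactly supported and satisfy (1.3) and (1.7). Let the law be nondegenerate, with $Y$ bounded, $f>0$, $\log f$ Lipschitz on $R^d$ and $\int\sqrt f<\infty$. Then there is a constant $\Lambda\in(0,\infty]$ such that*
$$n^{2/(d+4)}\inf_{h>0}J_n(h)\to\Lambda\qquad\text{almost surely}.$$
*It is finite if and only if the distributional Laplacian $\Delta m$ is a Radon measure with*
$$\int f\,d|\Delta m|<\infty.\tag{1.9}$$
*In that case $\int\|\nabla m\|\,dF<\infty$. Put $\kappa=\int u_1^2K(u)\,du$, and let $b\,dx+\nu_s$ be the Lebesgue decomposition of the measure $\kappa(\tfrac12f\Delta m+\nabla f\cdot\nabla m\,dx)$. Then $\Lambda=\inf_{t>0}\Lambda(t)$, where*
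$$\Lambda(t)=t^2|\nu_s|(R^d)+\int E\big|t^2b(x)+t^{-d/2}s(x)\zeta\big|\,dx,$$
*$s^2(x)=\operatorname{Var}(Y|X=x)f(x)\int K^2$, and $\zeta$ is standard normal.*

Expressions of this form for the mean $L_1$-error in smooth problems are known; see [9, 12] for densities and [13] for regression. Theorem 4 assumes no smoothness of $m$ and proves that (1.9) is necessary.

Several tools are borrowed. Lemma 4 combines the Dirichlet form identity for reversible Markov chains with a simple nonlocal Poincaré inequality (compare [14]). The functions $V_i$ in Theorem 3(i) are Lyapunov functions of the kind used to prove transience [15]. The mechanism in Theorem 3(ii), averaging by many distant points, is that of the Hilbert kernel estimate [16].

We use the following notation. $S_{x,r}$ is the closed ball with centre $x$ and radius $r$. Put $K_h(u)=h^{-d}K(u/h)$, $\lambda=nh^d$, $\ell_n=n^{-1/(d+4)}$, and
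$$D_n(x)=\frac1n\sum_{i=1}^nK_h(X_i-x),\qquad D=ED_n,\qquad N_n(x)=\frac1n\sum_{i=1}^n(Y_i-m(x))K_h(X_i-x).$$
By (1.3), $K$ is bounded, and is bounded away from zero on $S_{0,\gamma}$ for some $\gamma\in(0,1]$. The letters $c,C$ denote positive constants independent of $n$ and $h$. "Eventually" means almost surely for all large $n$. The set $\mathcal H_n$ is either one nonrandom bandwidth $\{h_n\}$ or all of $(0,\infty)$; in the second case (1.7) is assumed.

## § 2. Proofs of the Theorems

We begin with four facts.

*An identity.* Since $(m_n-m)D_n=N_n$, also where $D_n=0$,
$$(m_n-m)D=N_n+(m_n-m)(D-D_n).\tag{2.1}$$
If $0\le Y\le1$, the variances of $N_n$ and $D_n$ are at most $D\sup K/\lambda$. Hence, for any bounded integrable kernel $K\ge0$ and wherever $D>0$,
$$E|m_n-m|\le\frac{|EN_n|}{D}+2\Big(\frac{\sup K}{\lambda D}\Big)^{1/2}.\tag{2.2}$$

*McDiarmid's inequality* [17]. If a function $G$ of at most $n$ independent variables changes by at most $C/n$ when one variable is replaced, then
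$$P(|G-EG|>t)\le2\exp(-2nt^2/C^2).\tag{2.3}$$

*Differentiation.* For an event $\mathcal A$, Lebesgue's theorem gives, for almost every $x$ with $f(x)P(\mathcal A|X=x)>0$,
$$\inf_{0<r\le1}r^{-d}P(\mathcal A,\ X\in S_{x,r})>0.\tag{2.4}$$

*Grids.* Under (1.7), each subinterval of $[n^{-2},1]$ contains a geometric grid of at most $n^C$ points such that every $h$ in the subinterval has a grid point $h'$ with
$$1/2\le h/h'\le2,\qquad\|K_h-K_{h'}\|_1\le n^{-3}.\tag{2.5}$$

**Lemma 1.** *If (1.6) holds and $H>0$ everywhere, there is $p>d$ such that $H(s)\le C(r/s)^pH(r)$ for $r_0\le r\le s$.*

*Proof.* Let $T(r)$ be the left side of (1.6). Then $-T'(r)/T(r)\ge1/(C_0r)$ for almost all $r\ge r_0$, so $T(s)\le(r/s)^{1/C_0}T(r)$. For $s\ge2r$,
$$c\,s^dH(s)\le T(s/2)\le(2r/s)^{1/C_0}C_0r^dH(r).$$
Take $p=d+1/C_0$. For $s<2r$, use monotonicity. ∎

In Lemmas 2–5 the law is nondegenerate.

**Lemma 2.** *Under (1.6) there are $a,c>0$ such that, eventually, $J_n(h)\ge c$ for all $h$ with $nh^d\le a$.*

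*Proof.* If $H$ vanishes somewhere, $K$ has compact support. Then $m_n=0$ outside a set of $F$-measure at most $Ca$. For small $a$ this gives $J_n(h)\ge\frac12\int|m|\,dF>0$.

Now let $H>0$. Since $P(Y>m(X))>0$, there are $y$ and $\delta>0$ with $P(m(X)\le y,\ Y\ge y+\delta)>0$. By (2.4) there is a set $A$ with $F(A)>0$ on which $m\le y$, $|m|\le M_0$ and
$$P(X\in S_{x,r},\ Y\ge y+\delta)\ge c_0r^d,\qquad 0<r\le1.$$
Let $\varepsilon,\eta\in(0,1)$ and $M$ be constants, chosen below. With $p$ from Lemma 1, put
$$r=(\varepsilon/n)^{1/d},\qquad w_j(x)=\min\{1,(\beta r/\|X_j-x\|)^p\},\qquad W=\sum_{j=1}^nw_j.$$
Since $p>d$, both $Ew_j(x)$ and $\int w_j\,dF$ are at most $C\varepsilon/n$.

Call $i$ a *marker* for $x$ if $X_i\in S_{x,r}$ and $Y_i\ge y+\delta$. Then $w_i(x)=1$. Let $G$ be the set of $x\in A$ that have a marker and satisfy $W(x)<1+\eta$. We have
$$F(G)\ge\Gamma:=\int_AI_{(x\text{ has a marker})}\min\{1,\ \eta^{-1}(1+\eta-W(x))_+\}\,dF(x).$$
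The events "$i$ is a marker for $x$ and $\sum_{j\ne i}w_j(x)\le\eta/2$" are disjoint for different $i$. Independence and Markov's inequality give
$$E\Gamma\ge\tfrac12c_0\varepsilon F(A)(1-C\varepsilon/\eta).$$
Replacing one observation changes $\Gamma$ by at most $C/(n\eta)$. So if $\varepsilon/\eta$ is small, (2.3) and the Borel–Cantelli lemma give $F(G)\ge c_1\varepsilon$ eventually, where $c_1=c_0F(A)/8$.

Let $h\le r/r_0$, and let $x\in G$ have marker $i$. For $j\ne i$ we have $w_j(x)<1$, that is, $\|X_j-x\|>\beta r$. By (1.3) and Lemma 1,
$$K((X_j-x)/h)\le C_3w_j(x)K((X_i-x)/h),$$
and the last factor is positive. Put $U=\sum_j|Y_j|I_{(|Y_j|>M)}w_j$. Then
$$m_n(x)-m(x)\ge\frac{\delta-C_3(M+M_0)\eta-C_3U(x)}{1+C_3}$$
whenever the numerator is positive. Moreover,
$$\int U\,dF\le C\varepsilon\cdot\frac1n\sum_{j=1}^n|Y_j|I_{(|Y_j|>M)}.$$
By the strong law we can choose $M$, independently of $\varepsilon$ and $\eta$, so that $F\{C_3U>\delta/3\}\le c_1\varepsilon/2$ eventually. Next choose $\eta$ with $C_3(M+M_0)\eta\le\delta/3$, and then choose $\varepsilon$ small. Eventually
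$$J_n(h)\ge\frac{c_1\varepsilon\delta}{6(1+C_3)}\qquad\text{for all }h\le r/r_0.$$
This is the assertion with $a=\varepsilon/r_0^d$. ∎

**Lemma 3.** *For each $a>0$ there is $c>0$ such that, eventually, $J_n(h)\ge c(nh^d)^{-1/2}$ for all $h\in\mathcal H_n$ with $(a/n)^{1/d}\le h\le\ell_n$.*

*Proof.* Given $X_i$, draw two independent responses $Y_i',Y_i''$ from the conditional law. Put $U_i=(Y_i'+Y_i'')/2$ and $T_i=(Y_i'-Y_i'')/2$. We may realize the sample as $Y_i=U_i+\xi_iT_i$, where the $\xi_i$ are independent fair signs, independent of everything else.

Choose $\delta>0$ with $P(\delta\le|T_1|\le2\delta)>0$. Let $\mathcal I=\{i\le n:\delta\le|T_i|\le2\delta\}$, and let $\tau(x)$ count the $i\in\mathcal I$ with $X_i\in S_{x,\gamma h}$. By (2.4) there is a set $A$ with $F(A)>0$ on which $m$ is bounded and $E\tau(x)\ge c_0\lambda$ for all $h\le1$. Define
$$Z(h)=\int_A\frac{|N_n|}{1+D_n}\,dF\le J_n(h),\qquad\Gamma=\int_A\frac{\sqrt\tau}{\lambda(1+D_n)}\,dF.$$

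Condition on everything except the signs $\xi_i$, $i\in\mathcal I$. Adding a constant to a symmetric variable cannot decrease its mean absolute value. Khintchine's inequality therefore gives $E_\xi|N_n|\ge c\sqrt\tau/\lambda$, and so $E_\xi Z(h)\ge c\Gamma$. Changing one of these signs changes $Z(h)$ by at most $4\delta\|f\|_\infty/n$.

For $x\in A$, the variable $\tau(x)$ is binomial with mean at least $c_0\lambda\ge c_0a$. By the Paley–Zygmund inequality, $P(\tau(x)\ge c_0\lambda/2)\ge c_2>0$. Also $P(D_n(x)>L)\le\|f\|_\infty/L\le c_2/2$ for a large constant $L$. Thus $E\Gamma\ge c\lambda^{-1/2}$.

Replacing one pair $(X_i,T_i)$ changes $\sqrt\tau$ by at most $1$, on a set of measure at most $Ch^d$. It changes $D_n$ by at most $C/n$ in $L_1(F)$. Since $\sqrt\tau\le\tau\le C\lambda D_n$, it changes $\Gamma$ by at most $C/n$. Applying (2.3) to $\Gamma$, and conditionally to $Z(h)$, we obtain
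$$P(Z(h)<c\lambda^{-1/2})\le4e^{-cn/\lambda}\le4\exp(-cn^{d/(d+4)}).$$
This bound is summable in $n$ even after multiplication by $n^C$. It settles the case of one bandwidth, and also all points of a grid.

Finally, on $A$ we have $|N_n|\le(C+\max_{i\le n}|Y_i|)D_n$, whence
$$|Z(h)-Z(h')|\le C\big(1+\max_{i\le n}|Y_i|\big)\|K_h-K_{h'}\|_1.$$
Eventually $\max_{i\le n}|Y_i|\le n$. By (2.5), passing to the grid costs $O(n^{-2})$, while $\lambda^{-1/2}\ge n^{-1/2}$. ∎

Symmetry enters in the next lemma. Put $\psi=\arctan m$, $\bar h=\min(1,h)$ and $k_h(u)=\bar h^{-d}K(u/h)$.

**Lemma 4.** *If $K$ is even, then for all $h>0$,*
$$\mathcal E(h):=\iint k_h(y-x)(m(x)-m(y))\psi(x)\,dF(x)\,dF(y)\ge c\bar h^2.$$

*Proof.* The integral converges absolutely, because integrating $k_h(y-x)$ against $F$ in either variable gives a bounded function. Exchange $x$ and $y$ and average. As $\arctan$ is increasing and 1-Lipschitz,
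$$\begin{aligned}\mathcal E(h)&=\frac12\iint k_h(y-x)(m(x)-m(y))(\psi(x)-\psi(y))\,dF(x)\,dF(y)\\&\ge c\bar h^{-d}\iint_{x,y\in S,\ \|x-y\|\le\gamma\bar h}(\psi(x)-\psi(y))^2\,dx\,dy.\end{aligned}$$
Let $l=\lceil\operatorname{diam}S/(\gamma\bar h)\rceil\le C/\bar h$. For $x,y\in S$ put $z_j=x+j(y-x)/l$. Then
$$(\psi(x)-\psi(y))^2\le l\sum_{j=0}^{l-1}(\psi(z_j)-\psi(z_{j+1}))^2.$$
The linear map $(x,y)\mapsto(z_j,z_{j+1})$ has determinant $l^{-d}$. Hence
$$\iint_{S\times S}(\psi(x)-\psi(y))^2dx\,dy\le l^{d+2}\iint_{x,y\in S,\ \|x-y\|\le\gamma\bar h}(\psi(x)-\psi(y))^2dx\,dy.$$
The left side is a positive constant, and the lemma follows. ∎

**Lemma 5.** *Let $K$ be even. There is $c>0$ such that for each $\delta>0$, eventually, $J_n(h)\ge c\bar h^2$ for all $h\ge\delta$. If $EY^2<\infty$, this bound holds eventually for all $h\in\mathcal H_n$ with $h\ge\ell_n$.*

*Proof.* We first show that, eventually,
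$$\frac1n\sum_{i=1}^nk_h(X_i-x)\le C\qquad\text{for all }x\text{ and all }h\ge\ell_n.\tag{2.6}$$
This is clear for $h\ge1$. Tile $R^d$ by cubes $Q$ of side $\ell_n$, and put $k=\lceil2e\|f\|_\infty n\ell_n^d\rceil$. The probability that some cube contains $k$ or more sample points is at most
$$\sum_Q(enF(Q)/k)^k\le2en2^{-k},$$
which is summable. Outside this event, for $\ell_n\le h\le1$, the left side of (2.6) is at most
$$C\sum_Q\ell_n^d\sup_{y\in Q}K_h(y-x)\le C\int\sup_{\|z\|\le\sqrt d}K(u+z)\,du.$$
The last integral is finite by (1.3).

Now put $a_h=k_h*(m\psi f)$, $b_h=k_h*(\psi f)$ and
$$G_n(h)=\frac1n\sum_{i=1}^n\{a_h(X_i)-Y_ib_h(X_i)\}=\int(m-m_n)(x)\,\psi(x)\,\frac1n\sum_{i=1}^nk_h(X_i-x)\,dF(x).$$
Then $EG_n(h)=\mathcal E(h)$. By (2.6), eventually $G_n(h)\le CJ_n(h)$ for all $h\ge\ell_n$.

For $h\ge\delta$ the functions $k_h$ are uniformly bounded. Since $m\psi f$ and $\psi f$ are integrable, the functions $a_h,b_h$ are uniformly bounded and equicontinuous. By the Arzelà–Ascoli theorem they have finite uniform nets on any ball. Outside the ball, the summands are dominated by $C(1+|Y_i|)$. The strong law thus gives
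$$\sup_{h\ge\delta}|G_n(h)-\mathcal E(h)|\to0\qquad\text{almost surely}.$$
With Lemma 4, this proves the first assertion.

Let $EY^2<\infty$ and $\ell_n\le h\le1$. Then $m\psi f\in L_2(R^d)$, so
$$|b_h|\le C,\qquad Ea_h(X)^2\le C,\qquad|a_h|\le C\|K_h\|_2\le C\sqrt n.$$
Replace $Y_i$ by $Y_iI_{(|Y_i|\le\sqrt n)}$. Eventually this leaves $G_n$ unchanged, and it changes the mean by $O(n^{-1/2})$. The new summands have bounded variance and are $O(\sqrt n)$. By Bernstein's inequality, their average deviates from its mean by more than $n^{-1/2}\log^2n$ with probability at most $2\exp(-c\log^2n)$. This is summable over $n$ and over a grid. For $h,h'$ as in (2.5), eventually
$$|G_n(h)-G_n(h')|\le C\|K_h-K_{h'}\|_2+C\sqrt n\,\|K_h-K_{h'}\|_1=O(n^{-1}).$$
So $G_n(h)\ge ch^2-O(n^{-1/2}\log^2n)$, uniformly on $\mathcal H_n\cap[\ell_n,1]$. The remainder is negligible because $h^2\ge n^{-2/5}$. ∎

**Proof of Theorem 2.** Take $\mathcal H_n=(0,\infty)$. Work on the event of probability one on which Lemmas 2, 3 and 5 hold, the last for all rational $\delta$. If $nh_n^d$ is bounded along a subsequence, Lemmas 2 and 3 keep $J_n(h_n)$ away from zero along it. If $h_n\ge\delta$ along a subsequence, Lemma 5 does the same. This proves the first assertion.

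The larger of $h^2$ and $(nh^d)^{-1/2}$ is the second for $h\le\ell_n$ and the first for $h\ge\ell_n$. It is always at least $\ell_n^2$. The same three lemmas therefore give (1.8). ∎

**Proof of Theorem 3.** (i) We construct $f$ so that the operator
$$\mathcal Pg(x)=\int K(y-x)g(y)f(y)\,dy\Big/\int K(y-x)f(y)\,dy$$
has a bounded nonconstant fixed point.

*Step 1: two directions.* Since $p>2$, Möbius inversion applies with absolutely convergent series and gives
$$K(u)-K(-u)=\sum_{j\ge1}\mu(j)\,j\,v(ju),\qquad u\ne0.$$
If $K$ is not even, $v$ is therefore nonzero on a set of positive measure. As $v$ is odd, $\{v>0\}$ has positive measure. Under either hypothesis of (i) we can now choose nonzero $u_1,u_2$ such that

* $v(u_1)>0$ and $v(u_2)>0$;
* $u_2$ is not a positive multiple of $u_1$, so that $\|ku_1-lu_2\|\ge c(k+l)$ for $k,l\ge0$;
* $ju_i$ is a Lebesgue point of $K$ for $i=1,2$ and all integers $j\ne0$.

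*Step 2: the design.* Let $\rho\le C\varepsilon^{-d}$ be a $C^\infty$ probability density supported in $S_{0,\varepsilon}$. Put $B_{i,k}=S_{ku_i,\varepsilon}$ for $k\ge1$. For $\|z\|\le\varepsilon$, suppressing the index $i$, put
$$\pi_j(z)=\int K(ju_i+y-z)\rho(y)\,dy.$$
For $j\ne0$ and all small $\varepsilon$ we have $\pi_j\le C|j|^{-p}$. Also $\pi_j(z)\to K(ju_i)$ uniformly in $z$ as $\varepsilon\to0$. Fix $\varepsilon\le\gamma/2$ so small that the balls $B_{i,k}$ are disjoint and
$$\sum_{j=-\infty}^{\infty}j\pi_j(z)\ge v_0>0\qquad(\|z\|\le\varepsilon,\ i=1,2).\tag{2.7}$$
Choose $q>1$ and $\theta>0$ with $q+\theta<p-1$, taking $q>2$ if $p>3$. Let $f$ be the probability density proportional to
$$f_0(x)=e^{-\|x\|^2}+\sum_{i=1}^2\sum_{k\ge1}k^{-q}\rho(x-ku_i).$$
It is bounded, positive and $C^\infty$.

*Step 3: two supersolutions.* Let $V_i=\min\{1,(k_0/k)^\theta\}$ on $B_{i,k}$, and $V_i=1$ elsewhere. We claim that $\mathcal PV_i\le V_i$ if the integer $k_0$ is large. This is trivial where $V_i=1$.

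Let $x=ku_i+z\in B_{i,k}$ with $k>k_0$. The Gaussian term and the other ray contribute at most $Ck^{-p}$ to $\int K(y-x)f_0(y)\,dy$. On $B_{i,k+j}$ we have $V_i\le V_i(x)(1+j/k)^{-\theta}$. Also $V_i(x)\ge k^{-\theta}$. With $\chi(t)=(1+t)^{-q}\{(1+t)^{-\theta}-1\}$, it follows that
$$\frac{k^{q+1}}{V_i(x)}\int K(y-x)\{V_i(y)-V_i(x)\}f_0(y)\,dy\le\sum_{j>-k}\pi_j(z)\,k\chi(j/k)+Ck^{q+\theta+1-p}.$$
The terms with $-k<j<-k/2$ sum to at most
$$Ck^{1-p}\sum_{l\ge1}(k/l)^{q+\theta}=O(k^{q+\theta+1-p})=o(1).$$
For $j\ge-k/2$ we have $|k\chi(j/k)|\le C|j|$, and $k\chi(j/k)\to-\theta j$ for each fixed $j$. By dominated convergence and (2.7), the right side is at most $-\theta v_0+o(1)$ as $k\to\infty$, uniformly in $z$ and $k_0$. The claim follows.

*Step 4: the regression function.* At every point one of $V_1,V_2$ equals $1$, so $1-V_1\le V_2$. By Step 3, the iterates $\mathcal P^j(1-V_1)$ increase and stay below $V_2$. Their limit $m$ satisfies
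$$\mathcal Pm=m,\qquad0\le1-V_1\le m\le V_2\le1.$$
It is continuous, because convolutions of an integrable function with bounded functions are continuous. It tends to $1$ on the balls $B_{1,k}$ and to $0$ on the balls $B_{2,k}$. Let $Y$ be Bernoulli with mean $m(X)$. Since $m$ takes values strictly between $0$ and $1$ on a nonempty open set, this law is nondegenerate.

For $h=1$ we have $EN_n=0$ and $D>0$. By (2.1) and the strong law, $m_n(x)\to m(x)$ almost surely for each $x$. Fubini's theorem and bounded convergence give $J_n(1)\to0$ almost surely.

Finally, $D(x)\ge cF(S_{x,\gamma})$. This is at least $ce^{-\|x\|^2}$ everywhere and at least $ck^{-q}$ on $B_{i,k}$, so $D\ge cf$. By (2.2), $EJ_n(1)\le Cn^{-1/2}\int\sqrt f$, and the integral is finite when $q>2$.

(ii) If (1.6) fails, then $H>0$ everywhere, and there are $r_j\to\infty$ with
$$\frac1{r_j^dH(r_j)}\int_{\|u\|>r_j}H(\|u\|)\,du\to\infty.$$
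Put $K^{(j)}(u)=K(u)I_{(\|u\|>\beta r_j)}$ and $I_j=\int K^{(j)}$. By (1.3),
$$\sup K^{(j)}\le C_2H(r_j),\qquad I_j\ge C_1\int_{\|u\|>r_j}H(\|u\|)\,du-Cr_j^dH(r_j).$$
Hence we can choose $\lambda_j>0$ with $\lambda_jr_j^d\to0$ and $\lambda_jI_j/H(r_j)\to\infty$. In particular $\lambda_j\to0$.

Let $X$ be uniform on the unit cube, and let $Y$ be Bernoulli with mean the first coordinate of $X$. Fix $j$, put $h=(\lambda_j/n)^{1/d}$, and let $x$ be an interior point of the cube. Except with probability $C\lambda_jr_j^d$, the ball $S_{x,\beta r_jh}$ contains no sample point. Then $m_n(x)$ equals the estimator with kernel $K^{(j)}$. For that kernel, $D(x)\to I_j$ and $EN_n(x)\to0$ as $n\to\infty$. Since $|m_n-m|\le1$, (2.2) and Fatou's lemma give
$$\limsup_nEJ_n\big((\lambda_j/n)^{1/d}\big)\le C\lambda_jr_j^d+2\Big(\frac{C_2H(r_j)}{\lambda_jI_j}\Big)^{1/2}.$$
The right side tends to $0$ as $j\to\infty$. Take $h_n=(\lambda_{j(n)}/n)^{1/d}$ with $j(n)\to\infty$ slowly enough. ∎

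*Remark.* If $K$ has compact support, then in the example of (i), for each fixed $n$ and $h$, $Em_n(x)\le nF(S_{x,Ch})\to0$ as $\|x\|\to\infty$. So $Em_n\ne m$ on a set of positive measure. Thus the hypothesis of [1, Theorem 2], if imposed only at each fixed $n$, does not make (1.4) necessary.

**Proof of Theorem 1.** Assume (b). The proof of Theorem 2 with $\mathcal H_n=\{h_n\}$ does not use (1.7). It gives (a) and (c) in every dimension.

If (1.6) fails, Theorem 3(ii) contradicts both (a) and (c). If (1.6) holds and $d\ge2$, then $K(u)=O(\|u\|^{-p})$ for some $p>2$, by Lemma 1 or by compactness of the support. If $K$ is then not even, Theorem 3(i) contradicts both (a) and (c). ∎

For Theorem 4 we need the behaviour of the bias term
$$B_h(x)=EN_n(x)=\int K_h(y-x)(m(y)-m(x))f(y)\,dy.$$
Under its hypotheses, for $h\le1$,
$$|f(y)-f(x)|\le Ch\min\{f(x),f(y)\}\qquad\text{whenever }K_h(y-x)>0.\tag{2.8}$$

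**Lemma 6.** *Assume the hypotheses of Theorem 4, and let $h\to0$. If (1.9) fails, then $h^{-2}\|B_h\|_1\to\infty$. If (1.9) holds, then $\int\|\nabla m\|\,dF<\infty$, and there are functions $e_h$ such that*
$$\|h^{-2}B_h-b-e_h\|_1\to0,\qquad e_h\to0\ \text{a.e.},\qquad\|e_h\|_1\to|\nu_s|(R^d).$$

*Proof.* Write $B_h=f\cdot(K_h*m-m)+A_h$, where
$$A_h(x)=\int K_h(y-x)(m(y)-m(x))(f(y)-f(x))\,dy.$$

Suppose that $\|B_h\|_1=O(h^2)$ along a sequence $h\to0$. Put
$$Q_h=\iint K_h(y-x)(m(x)-m(y))^2f(y)\,dx\,dy<\infty.$$
By symmetry,
$$-2\int mB_h\,dx=Q_h+\frac12\iint K_h(y-x)\{m(x)^2-m(y)^2\}\{f(y)-f(x)\}\,dx\,dy.$$
Since $m$ is bounded, (2.8) and the Cauchy–Schwarz inequality show that both the last term and $\|A_h\|_1$ are $O(h\sqrt{Q_h})$. Hence $Q_h=O(h^2)$, and then $\int f|K_h*m-m|\,dx=O(h^2)$. But $h^{-2}(K_h*m-m)\to\frac\kappa2\Delta m$ in the sense of distributions. So $|\langle\Delta m,\varphi\rangle|\le C\sup(|\varphi|/f)$ for all test functions $\varphi$, which is (1.9).

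Conversely, assume (1.9). Let $\Phi$ be a fundamental solution of the Laplacian, multiplied by a smooth cutoff equal to $1$ near $0$. Then $\Delta\Phi=\delta_0-\omega$ with $\omega\in C_c^\infty$, so
$$\nabla m=\nabla\Phi*\Delta m+\nabla\omega*m.$$
The function $\nabla\Phi$ is integrable with compact support, and $f$ changes by a bounded factor over bounded distances. Thus $\int\|\nabla m\|\,dF<\infty$.

It follows that $(m(x+hu)-m(x))/h\to u\cdot\nabla m$ in $L_1(F)$, with norms bounded uniformly for $u$ in the support of $K$. The quotient $(f(x+hu)-f(x))/h$ is $O(f(x))$ and tends almost everywhere to $u\cdot\nabla f$. Therefore
$$h^{-2}A_h\to\kappa\nabla f\cdot\nabla m\qquad\text{in }L_1(R^d).$$

Let $\sigma_r$ be the uniform law on the sphere $\|u\|=r$. Then $\sigma_r-\delta_0=\Delta G_r$, where $G_r$ is the Green function of $S_{0,r}$ with pole $0$, extended by zero. It is nonnegative and radially nonincreasing, and $\int G_r=r^2/(2d)$. Since $K$ is a mixture of the $\sigma_r$, we get $K-\delta_0=\frac\kappa2\Delta\Psi$ for a compactly supported, radially nonincreasing probability density $\Psi$. With $\Psi_h(u)=h^{-d}\Psi(u/h)$,
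$$h^{-2}f\cdot(K_h*m-m)=\tfrac\kappa2f\cdot(\Psi_h*\Delta m)=\tfrac\kappa2\Psi_h*(f\Delta m)+O(h)\qquad\text{in }L_1(R^d).$$
The absolutely continuous part of $f\Delta m$ is recovered in $L_1$ as $h\to0$. So the first limit holds with $e_h=\Psi_h*\nu_s$.

Since $\Psi$ is a mixture of uniform laws on centred balls of bounded radius, differentiation of the singular measure $\nu_s$ gives $e_h\to0$ almost everywhere. Finally, $\|e_h\|_1\le|\nu_s|(R^d)$ and $e_h\,dx\to\nu_s$ weakly, so $\|e_h\|_1\to|\nu_s|(R^d)$. ∎

**Proof of Theorem 4.** Put $\Lambda(t)=\infty$ if (1.9) fails. We shall show that, with probability one, for every sequence $t_n\to t\in(0,\infty)$,
$$\ell_n^{-2}J_n(t_n\ell_n)\to\Lambda(t).\tag{2.9}$$
This suffices. Constant sequences give $\limsup\ell_n^{-2}\inf_hJ_n(h)\le\inf_t\Lambda(t)$. Along any subsequence on which $\ell_n^{-2}J_n(t_n\ell_n)$ is bounded, (1.8) confines $t_n$ to a compact subset of $(0,\infty)$. Applying (2.9) to near-minimizers gives the matching lower bound. Positivity of the limit also follows from (1.8).

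By (2.8), $D=(1+O(h))f$ uniformly. Since $m_n-m$ is bounded, (2.1) gives
$$|m_n-m|\le CM_n,\qquad M_n=\min\{1,(|N_n|+|D_n-D|)/f\}.$$
A second use of (2.1) gives
$$\Big|(1+O(h))J_n(h)-\int|N_n|\,dx\Big|\le CR_n,\qquad R_n=\int M_n|D_n-D|\,dx.$$
The integrand of $R_n$ is 2-Lipschitz in each of $|N_n|$ and $|D_n-D|$. So $R_n$ and $\int|N_n|\,dx$ change by at most $C/n$ when one observation is replaced, and by at most $C\|K_h-K_{h'}\|_1$ when $h$ is replaced by $h'$. By (2.3) and (2.5), almost surely both differ from their means by $O(n^{-1/2}\log n)=o(\ell_n^2)$, uniformly in $h\in[n^{-2},1]$.

It remains to compute these means for $h=t_n\ell_n$, where $\lambda^{-1/2}=t_n^{-d/2}\ell_n^2$. For all $x$,
$$\lambda\{\operatorname{Var}N_n(x)+\operatorname{Var}D_n(x)\}\le Cf(x).$$
Let $x$ be a Lebesgue point of $m$ and of $\operatorname{Var}(Y|X=\cdot)$. Then $B_h(x)\to0$ and $\lambda\operatorname{Var}N_n(x)\to s^2(x)$. In particular $EM_n(x)^2\to0$. The Cauchy–Schwarz inequality and dominated convergence, with bound $C\sqrt f$, give $ER_n=o(\ell_n^2)$.

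At the same points, $\sqrt\lambda\,(N_n-B_h)(x)$ converges in law to $s(x)\zeta$, because its summands are uniformly $O(\lambda^{-1/2})$. Its second moments are bounded, so
$$\sup_{a\in R}\Big|E|a+\sqrt\lambda\,(N_n-B_h)(x)|-E|a+s(x)\zeta|\Big|\to0.$$
This supremum is at most $C\sqrt{f(x)}$. Hence
$$\ell_n^{-2}E\int|N_n|\,dx=\int E\big|t_n^2h^{-2}B_h+t_n^{-d/2}s\zeta\big|\,dx+o(1).\tag{2.10}$$

If (1.9) fails, the integral on the right is at least $t_n^2h^{-2}\|B_h\|_1$, which tends to infinity by Lemma 6.

If (1.9) holds, put $W=t^2b+t^{-d/2}s\zeta$. By Lemma 6, the right side of (2.10) equals $\int E|W+t^2e_h|\,dx+o(1)$. The difference $|W+t^2e_h|-t^2|e_h|$ is bounded in absolute value by $|W|$ and tends to $|W|$ almost everywhere. By dominated convergence, the limit in (2.10) is
$$\int E|W|\,dx+t^2|\nu_s|(R^d)=\Lambda(t).$$
This proves (2.9) and the theorem. ∎
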